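# The Approximation Threshold of Minimum Rule Covers When Examples Have Don't Care Values

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the rule model of Andersen and Martinez, examples as well as rules may contain "don't care" values. This paper determines how closely the smallest set of rules covering such a training set can be approximated in polynomial time, when the number $m$ of attributes is fixed and the number of values per attribute is unrestricted. Unless NP ⊆ BPP, the best possible ratio is $(1+o(1))\,2^m\ln m/\sqrt{2\pi m}$ as $m$ grows. A deterministic algorithm attains this ratio for any number of don't cares, and the lower bound needs only one per example. The threshold exceeds, by a factor of order $\ln m$, any lower bound possible for fully specified examples.

Key Words: Rule Induction, Missing Values, Hardness of Approximation.

## 1 Introduction

This paper concerns the difficulty of finding nearly minimum rule sets. The problem MIN RS asks for the fewest rules, from a given collection, that classify a training set correctly. It was shown NP-complete in (Andersen '95), together with a covering form in which each example need only be matched by a rule of its class. That paper points to a logarithmic barrier to approximation, inherited from set cover. Its transformation uses one attribute for every set, so it does not address data with many examples and few attributes.

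For a fixed number $m$ of attributes, the strongest published lower bounds that we know are linear in $m$. Using one attribute per part turns vertex cover in $m$-partite hypergraphs into rule covering, which gives NP-hardness within $m/2-1$ (Sachdeva '11). The related problem of covering hyperedges by their subsets is studied in (Guruswami '20). These problems correspond to fully specified examples. When only the examples have don't cares, at most $p$ each, a ratio of $O(p\log m)$ is known for binary data (Figueroa '05).

The matching function of (Andersen '95) allows don't cares on both sides. We show that the threshold for the covering form is then

$$(1+o(1))\binom{m-1}{\lfloor (m-1)/2\rfloor}\ln m .$$

Theorem 1 gives the algorithm, and Theorem 2 gives the lower bound assuming NP ⊄ BPP. Both apply to MIN RS itself when no rule matches an example of another class and the generalization algorithm follows unanimous rules. Both also apply when the rules for one class are generated freely instead of being selected from a collection.

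Section 2 fixes the terminology. Section 3 proves the two bounds and their extensions, and Section 4 concludes.

## 2 Terms and Definitions

We first define examples and rules, then the problem, and then some notation.

**Definition 2.1** There are $m$ attributes, each with a finite set of values. An *example* or a *rule* consists of a class and a vector that gives each attribute a value or the don't care symbol $*$. The *pattern* of a rule is the set of attributes where it is not $*$.

**Definition 2.2** A rule *matches* an example if, at every attribute, they are equal or one of them is $*$. It *covers* the example if it also has the same class.

MINIMUM RULE COVER (MIN RC)
INSTANCE: A set $T$ of examples and a set $F$ of rules, where each example is covered by some rule.
THE PROBLEM: Find a smallest $F'\subseteq F$ that covers every example.

**Definition 2.3** An instance is *conflict-free* if no rule matches an example of another class. A generalization algorithm is *unanimous* if it is undefined when no rule matches, and otherwise returns the common class whenever all matching rules agree. Voting with positive strengths is unanimous, as is taking the first match.

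**Definition 2.4** Let $w(n)=\binom{n}{\lfloor n/2\rfloor}$. Throughout,
$$k=w(m-1)=(1+o(1))\,2^m/\sqrt{2\pi m}.$$
By the theorems of Sperner and Dilworth, the subsets of an $n$-set can be partitioned into $w(n)$ chains.

**Definition 2.5** A *$p$-random subset* contains each element independently with probability $p$.

**Definition 2.6** For finite sets $B$ and $S$, the elements of $B^S$ are called *cells*. A *line* of direction $i\in S$ consists of all cells with prescribed coordinates on $S\setminus\{i\}$.

## 3 On the Complexity of Approximating Rule Covers

Suppose first that the examples are fully specified. Discard duplicate rules, and every rule that specializes another of its class. The patterns of the rules covering any one example then form an antichain, so there are at most $w(m)$ such rules. Frequency rounding (Hochbaum '82) therefore gives ratio $w(m)\le 2k$.

This argument fails once an example contains a $*$, since arbitrarily many incomparable rules may then cover it.

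### 3.1 An Approximation Algorithm

**Lemma 1** *For $m\ge6$ and $0\le j\le m$, we have $k/w(m-j)\ge j(1-1/m)$.*

Proof. The case $j=0$ is trivial. The ratio $w(n)/w(n-1)$ is $2$ for even $n$ and $2n/(n+1)$ for odd $n$. Telescoping gives $k/w(m-j)\ge 2^{j-1}(m-j+1)/m$ for $j\ge1$. It remains to check that
$$2^{j-1}/j\ge (m-1)/(m-j+1).$$
For $j=1,\dots,5$ the right side is at most $1,1,5/4,5/3,5/2$ respectively, which suffices. For $j\ge6$ it is at most $j-1\le 2^{j-1}/j$. ∎

Let $z$ be an optimal fractional cover. Thus $z_f\ge0$, the rules covering each example have total weight at least 1, and $z(F)$ is at most the optimum. Put $\eta=(\ln m)^{-1/2}$.

For each set $J$ of attributes, partition the subsets of its complement into $w(m-|J|)$ chains. Let $e$ be an example whose set of don't care attributes is $J$, and let $j=|J|$. For a chain $P_1\subset\dots\subset P_h$, let $F_s(e)$ be the set of rules covering $e$ whose pattern, with $J$ removed, is one of $P_1,\dots,P_s$. Let $F_0(e)=\emptyset$.

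Assign $e$ to a chain for which $z(F_h(e))\ge 1/w(m-j)$. This averaging step follows the rounding used for rectangle stabbing (Gaur '02). Let $s$ be least with $z(F_s(e))\ge(1-\eta)/w(m-j)$. Call $F_s(e)$ the *head* of $e$, and $F_h(e)\setminus F_{s-1}(e)$ its *tail*. The tail has weight at least $\eta/w(m-j)$.

> 1. Let $\lambda=\lceil k\ln m/(1-\eta)\rceil$. Select each rule $f$ independently with probability $\min(1,\lambda z_f)$.
> 2. For each distinct head containing no selected rule, add one of its rules.

Figure 3.1. Rounding algorithm

**Theorem 1** *For each fixed $m\ge6$, MIN RC has a deterministic polynomial time algorithm with approximation ratio $k\,(\ln m+O(\sqrt{\ln m}))$. The implied constant is absolute.*

Proof. The algorithm of Figure 3.1 returns a cover, and its first step has expected cost at most $\lambda z(F)$.

Fix $J$, and suppose that the tails of two examples $e,e'$ with don't care set $J$ share a rule $f$. The examples then have the same class and the same chain. Let $P_t$ be the pattern of $f$ with $J$ removed. Both examples agree with $f$ on $P_t$, so $F_s(e)=F_s(e')$ for all $s\le t$. Both heads have index at most $t$, so the heads are equal.

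Distinct heads therefore have disjoint tails, and $J$ contributes at most $w(m-j)z(F)/\eta\le 2kz(F)/\eta$ distinct heads. By Lemma 1, each is missed in the first step with probability at most
$$\exp\!\big(-\lambda(1-\eta)/w(m-j)\big)\le m^{-j+j/m}.$$
Also,
$$\sum_j\binom mj m^{-j+j/m}\le\exp(m^{1/m})<5.$$
The expected total cost is thus at most $(\lambda+10k/\eta)z(F)$, which gives the stated ratio.

The number of selected rules plus the number of missed heads has an explicitly computable expectation after any partial selection. The method of conditional expectations therefore removes the randomness. ∎

### 3.2 The Lower Bound

The two factors in the threshold have different sources. An example with one don't care can be covered through $k$ incomparable patterns, and we make it hard to tell which should be used. A rule can serve examples whose don't cares lie in about $m/2$ different attributes, and we show that a sparse random supply of rules cannot serve all these directions without an overlap of about $\ln m$. The construction makes these two losses multiply.

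Fix $0<\varepsilon\le1/20$ with $1/\varepsilon$ an integer. Let $m$ be fixed and sufficiently large in terms of $\varepsilon$. Put

$$r=\lceil m/2\rceil,\qquad L=\varepsilon^{-2},\qquad D=\lceil\ln^2m\rceil,\qquad Q=3^rD/\varepsilon,\qquad \tau=\frac{\varepsilon}{kD},$$

and let $B$ be a set of size $LQ$. Note that $k=\binom{m-1}{r-1}$.

#### 3.2.1 Label Cover and Signatures

LABEL COVER
INSTANCE: Disjoint sets of left and right variables, a label set $R$, and a list of constraints. Each constraint consists of a left variable $x$, a right variable $y$, and a map $\pi:R\to R$.
THE PROBLEM: Find a labeling $\sigma$ satisfying $\pi(\sigma(x))=\sigma(y)$ for as large a fraction of the constraints as possible. This fraction is the *value* of the instance.

For every $\delta>0$ there is a fixed $R$ for which it is NP-hard to distinguish value 1 from value at most $\delta$ (Arora '98; Raz '98).

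A *tag* of a left variable is a $\tau$-random subset of $R$. A tag of a right variable is an $\varepsilon\tau$-random subset. A *signature* is a pair $(v,Z)$, where $v$ is a variable and $Z\subseteq R$. Let $\Omega$ be the set of signatures.

A $k$-tuple of signatures is *blocking* if there are a constraint $(x,y,\pi)$ and an entry $(y,Z_0)$ such that every $\alpha\in R$ satisfies at least one of the following:

a) $\alpha\in Z$ for some entry $(x,Z)$ of the tuple;

b) $\pi(\alpha)\in Z_0$.

A set $I\subseteq\Omega$ will describe signatures that may be left uncovered. We attach a charge to it. Let $n(I,v)$ be the largest $n\in\{1,\dots,|B|\}$ such that the union $Z$ of $n$ independent tags of $v$ satisfies $(v,Z)\in I$ with probability at least $1/r$. If there is no such $n$, let $n(I,v)=0$. Put
$$j(I,v)=\lceil n(I,v)/D\rceil+1.$$
Let $v$ be a uniformly chosen endpoint of a uniformly chosen constraint. The *charge* of $I$ is
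$$c(I)=\mathbb E_v\left[\frac{\mathbf 1[j(I,v)\le L]}{j(I,v)}\right]\quad\text{if }I\ne\emptyset,\qquad c(\emptyset)=k.$$

The next two lemmas adapt the decoding argument of (Dinur '05), with several biases as in (Sachdeva '11). The first uses the coupling method of (Marton '86) in place of their lemmas on intersecting families.

**Lemma 2** *Let $0<p'<p<1$. Suppose that a $p$-random subset of $R$ belongs to a family $G$ with probability at least $1/r$. If $W$ is $p'$-random, then*
$$\mathbb E\min_{Z\in G}|W\setminus Z|\le\frac{\ln r}{8(p-p')}.$$

Proof. Let $Z$ be $p$-random conditioned on belonging to $G$, and generate it one label at a time. Let $p_\alpha$ be the probability that $\alpha\in Z$ given the earlier decisions. Using an independent uniform $u_\alpha\in[0,1]$, put $\alpha$ in $Z$ if $u_\alpha\le p_\alpha$, and in $W$ if $u_\alpha\le p'$.

Given the past, the probability that $\alpha\in W\setminus Z$ is
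$$\max(0,p'-p_\alpha)\le\frac{(p-p_\alpha)^2}{4(p-p')}\le\frac{\mathrm{KL}(p_\alpha\|p)}{8(p-p')}.$$
The first inequality is $(a+b)^2\ge4ab$, and the second is Pinsker's. By the chain rule, the expected divergences sum to $\ln(1/\Pr[G])\le\ln r$. ∎

**Lemma 3** *There is a $\delta>0$, depending only on $m$ and $\varepsilon$, with the following property. If the LABEL COVER instance has value at most $\delta$, and $I_1\times\dots\times I_k$ contains no blocking tuple, then*
$$\frac1k\sum_{s=1}^kc(I_s)\ge(1-7\varepsilon)\frac\varepsilon2 .$$

Proof. The claim holds if some $I_s$ is empty, so assume none is. Write $n_s(v)=n(I_s,v)$, and take probabilities over a uniform constraint $(x,y,\pi)$.

If $\Pr[n_s(y)=0]>\varepsilon$ for every $s$, then every charge exceeds $\varepsilon/2$ and we are done. Otherwise fix $s_0$ with $\Pr[n_{s_0}(y)=0]\le\varepsilon$. For a left variable $x$, put $p_s=1-(1-\tau)^{n_s(x)}$. Call $x$ *heavy* if $\sum_{s\ne s_0}p_s\ge1+\varepsilon$. We first show that $\Pr[x\text{ is heavy}]<2\varepsilon$.

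Let $x$ be heavy. Partition $R$ into sets $W_s$, $s\neq s_0$, by sending each label independently to $s$ with probability $p'_s$ proportional to $p_s$. When $p_s>0$ we have $p_s\ge\tau$, and hence $p_s-p_s'\ge\varepsilon\tau/2$. Apply Lemma 2 to each such $s$ and add the bounds. This gives signatures $(x,Z_s)\in I_s$ for which the set $R_x=R\setminus\bigcup_sZ_s$ has size at most
$$\kappa_1=\frac{k\ln r}{4\varepsilon\tau}.$$

Call a constraint *good* if $x$ is heavy and $n_{s_0}(y)\ge1$. For a good constraint, no $(y,Z_0)\in I_{s_0}$ has $\pi(R_x)\subseteq Z_0$. Otherwise these signatures, with arbitrary members of the remaining sets $I_s$, would form a blocking tuple. In particular, $R_x\ne\emptyset$.

Fix $y$ in a good constraint. Among the sets $\pi(R_x)$ from good constraints at $y$, take a maximal pairwise disjoint family, say of $g$ sets. The union of $n_{s_0}(y)$ tags of $y$ contains none of them with probability at most $(1-(\varepsilon\tau)^{\kappa_1})^g$. This probability is at least $1/r$, so $g\le(\varepsilon\tau)^{-\kappa_1}\ln r$. The union $R_y$ of the family therefore has size at most
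$$\kappa_2=\kappa_1(\varepsilon\tau)^{-\kappa_1}\ln r.$$
By maximality, $R_y$ meets $\pi(R_x)$ for every good constraint at $y$.

Choosing labels uniformly from the sets $R_x$ and $R_y$ satisfies each good constraint with probability at least $1/(\kappa_1\kappa_2)$. If $x$ were heavy with probability at least $2\varepsilon$, at least an $\varepsilon$ fraction of the constraints would be good. Any $\delta<\varepsilon/(\kappa_1\kappa_2)$ excludes this.

Now suppose that $x$ is not heavy, and put $\nu_s=\min(n_s(x)/D,L)$. Then $p_s\ge(1-LD\tau)D\tau\nu_s$, where $D\tau=\varepsilon/k$ and $LD\tau=1/(\varepsilon k)$. For large $m$ it follows that
$$\frac1k\sum_s\nu_s\le\frac{1+\varepsilon}{\varepsilon\,(1-1/(\varepsilon k))}+\frac Lk\le\frac1\varepsilon+2.$$
For $j=j(I_s,x)$ we have
$$\frac{\mathbf 1[j\le L]}{j}\ge\frac1{\nu_s+2}-\frac1L,$$
since $j\le\nu_s+2$ when $j\le L$, and $\nu_s>L-1$ otherwise. By convexity, the average of the left side over $s$ is at least $\varepsilon/(1+4\varepsilon)-\varepsilon^2\ge\varepsilon(1-5\varepsilon)$.

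The variable in the definition of the charge is a non-heavy left variable with probability at least $(1-2\varepsilon)/2$. The lemma follows. ∎

#### 3.2.2 Random Gadgets

The next lemma supplies the factor $\ln m$ with leading constant 1. Its local analysis of a Gibbs distribution is in the manner of the occupancy method (Davies '17).

**Lemma 4** *Let $\mathcal L$ be an indexed family of subsets of a finite set $V$. Suppose that any two members share at most one point, and that each point lies in at most $\Delta$ members. Let $C$ be a $\rho$-random subset of $V$, where $0<\rho\le\varepsilon e^{-\Delta}$. Define*
$$\Phi(X)=D|X|+|\{\ell\in\mathcal L:\ell\cap X=\emptyset\}|,\qquad\theta=\frac{D}{(1+\varepsilon)\Delta}.$$
*Then*
$$\mathbb E\min_{X\subseteq C}\Phi(X)\ge|\mathcal L|\,\theta\ln(1/\theta)-\rho|V|.$$

Proof. Let $\Psi=\sum_{X\subseteq V}\rho^{|X|}e^{-\Phi(X)}$. This is the expectation of $\sum_{X\subseteq C}e^{-\Phi(X)}$, so Jensen's inequality gives
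$$\mathbb E\min_{X\subseteq C}\Phi(X)\ge-\ln\Psi.$$
Draw $Y\subseteq V$ with probability $\rho^{|Y|}e^{-\Phi(Y)}/\Psi$. Then $\mathbb E\,e^{\Phi(Y)}=(1+\rho)^{|V|}/\Psi$. A second use of Jensen's inequality gives
$$-\ln\Psi\ge\mathbb E\,\Phi(Y)-\rho|V|.$$
By the degree bound,
$$\mathbb E\,\Phi(Y)\ge\sum_{\ell\in\mathcal L}\Big(\Pr[Y\cap\ell=\emptyset]+\frac D\Delta\,\mathbb E|Y\cap\ell|\Big).$$

Fix $\ell$ and condition on $Y\setminus\ell$. For $p\in\ell$, let $u_p$ count the other members through $p$ that $Y\setminus\ell$ misses. Put $o_p=\rho e^{u_p-D}\le\varepsilon$ and $s=\sum_{p\in\ell}o_p$. Every other member meets $\ell$ at most once, so the conditional probability that $Y\cap\ell=W$ is proportional to
$$e^{-\mathbf 1[W=\emptyset]}\prod_{p\in W}o_p.$$
These weights sum to at most $\prod_{p\in\ell}(1+o_p)\le e^s$. Hence $Y\cap\ell$ is empty with probability at least $e^{-1-s}$, and it contains $p$ with probability at least $o_p/(1+o_p)\ge o_p/(1+\varepsilon)$.

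The conditional contribution of $\ell$ is therefore at least $e^{-1-s}+\theta s$. The minimum of this expression over real $s$ is $\theta\ln(1/\theta)$. ∎

Let $S$ be a set of $r$ attributes, and let $H=\sum_{j=1}^L1/j$. A random *gadget* $\gamma$ on $S$ is generated as follows.

1. Choose a uniform endpoint $v$ of a uniform constraint.
2. Independently for each $i\in S$, choose a *level* $j_i\in\{1,\dots,L\}$ with $\Pr[j_i=j]=1/(jH)$, and a uniform subset $B_i\subseteq B$ of size $j_iQ$. Call $\prod_iB_i$ the *box*.
3. *Mark* each cell of the box independently with probability $D/Q$. Give each marked cell an independent tag of $v$.

The signature of a line of $B^S$ is $(v,Z)$, where $Z$ is the union of the tags on that line.

For any $b\in B$ and any level $j$, we have $\Pr[b\in B_i,\ j_i=j]=1/(LH)$. Thus $\Pr[b\in B_i]=1/H$. Given that a particular cell lies in the box, the levels are independent and uniform. The expected number of marked cells is
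$$N=(D/Q)(LQ/H)^r.$$

A *plan* $P$ assigns a set $P(\ell)\subseteq\Omega$ to every line of $B^S$. Let $\operatorname{cost}(P,\gamma)$ be the least number of marked cells that together meet every line $\ell$ whose signature lies outside $P(\ell)$. If no such set of cells exists, let the cost be $M=2km|B|^r$. All costs lie in $[0,M]$. Let $\bar c(P)$ be the average of $c(P(\ell))$ over all lines.

**Lemma 5** *For every fixed plan $P$,*
$$\mathbb E_\gamma\operatorname{cost}(P,\gamma)\ge\frac ND\big((1-3\varepsilon)\,\bar c(P)\ln m-2\big).$$

Proof. Suppose that $P(\ell)=\emptyset$ for some line. With probability at least $1/2$ this line misses the box, and the cost is $M$. This suffices, since $\bar c(P)\le k$ and $N\le|B|^r$. We may therefore assume that no $P(\ell)$ is empty, so that $\bar c(P)\le1$.

Let $\mathcal L$ consist of the lines $\ell$ that meet the box and whose direction has level exactly $j(P(\ell),v)$. Given $v$, a line with $j=j(P(\ell),v)\le L$ belongs to $\mathcal L$ with probability $H^{-r}/j$. There are $r(LQ)^{r-1}$ lines, so
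$$\mathbb E|\mathcal L|=\frac{rN}{LD}\,\bar c(P).\tag{1}$$

Put $\Delta=(1+\varepsilon)r/L$. Call a cell of the box *crowded* if it lies on more than $\Delta$ lines of $\mathcal L$. Given $v$, and given that a cell lies in the box, its $r$ lines belong to $\mathcal L$ independently, each with probability at most $1/L$. By Hoeffding's inequality, the number $E_1$ of marked crowded cells satisfies
$$\mathbb E\,E_1\le N\exp(-2\varepsilon^2r/L^2).$$

Let $E_2$ count the lines $\ell\in\mathcal L$ whose signature lies in $P(\ell)$. Condition on $v$ and the box. A line of $\mathcal L$ at level $j$ has a binomial number of marked cells, with mean $jD$. By Chernoff's bound, this number is at most $(j-1)D$ with probability at most $e^{-D/(2L)}\le1/r$. Any larger number exceeds $n(P(\ell),v)$, and then the signature lies in $P(\ell)$ with probability less than $1/r$. Hence
$$\mathbb E\,E_2\le(2/r)\,\mathbb E|\mathcal L|\le 2N/(LD).$$
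For large $m$ these bounds give $\mathbb E[rE_1+E_2]\le N$.

Given $v$ and the box, apply Lemma 4 with $V$ the uncrowded cells of the box, the lines of $\mathcal L$ restricted to $V$, and $\rho=D/Q=\varepsilon3^{-r}$. If $X$ attains $\operatorname{cost}(P,\gamma)$, then $X\cap V$ misses at most $rE_1+E_2$ of these lines. Thus
$$D\operatorname{cost}(P,\gamma)\ge\min\Phi-rE_1-E_2,$$
where the minimum is over sets of marked cells of $V$. This also holds when the cost is $M$, since $M\ge|\mathcal L|=\Phi(\emptyset)$.

Here $\theta=DL/((1+\varepsilon)^2r)$. Taking expectations, and using (1) and $\mathbb E[\rho|V|]\le N$, gives
$$D\,\mathbb E\operatorname{cost}(P,\gamma)\ge\frac{N\bar c(P)\ln(1/\theta)}{(1+\varepsilon)^2}-2N.$$
Since $\ln(1/\theta)=(1-o(1))\ln m$, the lemma follows. ∎

#### 3.2.3 Proof of Hardness

Lemma 5 concerns a plan fixed before the gadget is drawn, whereas a cover is chosen afterward. We close this gap by showing that every cover yields plans with short descriptions. The underlying idea is that a random table cannot be predicted from tables that each omit one of its arguments. It is familiar from multiparty communication (Babai '92).

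**Lemma 6** *Let $\delta$ be as in Lemma 3, and fix $R$. There is a randomized mapping from LABEL COVER to instances $(T,F)$ of MIN RC, together with a number $\Gamma>0$, that has the following properties:*

1. *The mapping runs in polynomial time. The instance has $m$ attributes, is conflict-free, and has one don't care in each example.*
2. *If the value is 1, then with probability at least $2/3$ some cover has at most $(1+3\varepsilon)\Gamma/k$ rules.*
3. *If the value is at most $\delta$, then with probability at least $2/3$ every cover has at least $(1-12\varepsilon)\Gamma\ln m$ rules.*

Proof. Let $S_1,\dots,S_K$ be the sets of $r$ attributes. Each attribute lies in $k$ of them, so $mk=rK$. Put $\xi=\varepsilon^2N/(kD)$ and $q_{K+1}=K/\varepsilon$. For $t=K,\dots,1$ define
$$h_t=rK|\Omega|\,(|B|q_{t+1}\cdots q_{K+1})^m,\qquad q_t=\lceil(M/\xi)^2\rceil\,h_t.$$
Let $A=\mathbb Z_{q_1}\times\dots\times\mathbb Z_{q_{K+1}}$, and call the components of its elements *digits*. Every attribute takes values in $A\times B$. All rules and examples have class 1.

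*The rules.* For each $t$, and each $d\in\mathbb Z_{q_t}^{S_t}$ whose entries sum to zero, draw an independent gadget $\gamma_t(d)$ on $S_t$.

An *address* for $S_t$ is a vector $a\in A^{S_t}$ whose entries sum to zero. The gadget at this address is $\gamma_t(d)$, where $d$ lists the $t$th digits of $a$. For each address $a$ and each marked cell $p$ of its gadget, $F$ contains the rule with pattern $S_t$ and values $(a_j,p_j)$, $j\in S_t$.

*The examples.* A *probe of kind $i$* has $*$ at attribute $i$ and a value $(a_j,b_j)$ at each attribute $j\ne i$. It is *generic* if no $r$ of its entries $a_j$ have last digits summing to zero. A uniform probe of kind $i$ is generic with probability at least $1-K/q_{K+1}=1-\varepsilon$. A generic probe matches no rule whose pattern omits $i$.

For each $S_t$ containing $i$, the entries $a_j$ with $j\in S_t\setminus\{i\}$ extend to exactly one address. The corresponding entries $b_j$ specify a line of direction $i$ in the gadget at that address. The rules of pattern $S_t$ that match the probe correspond exactly to the marked cells on this line. Each probe thus selects $k$ lines. Let $T$ consist of the generic probes whose $k$ signatures form a blocking tuple.

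Finally, put
$$\Gamma=K|A|^{r-1}\cdot\frac ND\cdot\frac\varepsilon2 .$$

**First property.** Since $m$, $\varepsilon$ and $R$ are fixed, each $q_t$ is polynomial in the size of the LABEL COVER instance. All rules and probes can therefore be listed in polynomial time. A blocking tuple contains a nonempty set of labels, so every example is matched by some rule. The remaining assertions hold by construction.

Put $\beta_t=h_tq_t^{r-2}\ge rK$. There are $q_t^{r-1}$ independent gadgets $\gamma_t(d)$. Apply to each a fixed function with values in $[0,M]$, and average the results. By Hoeffding's inequality, the probability that this average deviates from its mean by more than $\xi$ in a specified direction is at most
$$\exp(-2\xi^2q_t^{r-1}/M^2)\le e^{-2\beta_t}.\tag{2}$$

**Second property.** Let $\sigma$ satisfy all constraints. Select each rule whose tag contains $\sigma(v)$, where $v$ is the variable of its gadget. Taking $\alpha=\sigma(x)$ in the definition of a blocking tuple shows that every example is covered.

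The expected number of selected cells in a gadget is $N(1+\varepsilon)\tau/2$. There are $|A|^{r-1}$ addresses for $S_t$, and each $\gamma_t(d)$ occurs at equally many of them. By (2), except with probability $\sum_te^{-2\beta_t}<1/3$, the cover has size at most
$$K|A|^{r-1}\big(N(1+\varepsilon)\tau/2+\xi\big)=(1+3\varepsilon)\Gamma/k.$$

**Third property.** Let $F'$ be any cover. We turn it into plans, bound the number of possible plans, and then count rules.

*Step 1: the plans.* Fix a kind $i$. In the products below, the indices run only over those $s$ with $i\in S_s$.

For a probe $e$ of kind $i$, let $O_s(e)$ be empty if a rule of $F'$ with pattern $S_s$ matches $e$. Otherwise let $O_s(e)$ contain just the signature of the line that $e$ selects for $S_s$. This set depends only on the values of $e$ on $S_s\setminus\{i\}$. Because $F'$ is a cover, $\prod_sO_s(e)$ contains no blocking tuple when $e$ is generic.

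Write $e\sim_te'$ if the two probes agree on $S_t\setminus\{i\}$, and agree in the first $t$ digits at every attribute outside $S_t$. For increasing $t$ with $i\in S_t$, define $I_t(e)$ to be the set of $\omega\in\Omega$ such that, for every generic $e'\sim_te$, the product
$$\prod_{s<t}I_s(e')\times\{\omega\}\times\prod_{s>t}O_s(e')\tag{3}$$
contains no blocking tuple. The set $I_t(e)$ depends only on the $\sim_t$ class of $e$.

Taking $e'=e$ shows that $\prod_{s\le t}I_s(e)\times\prod_{s>t}O_s(e)$ contains no blocking tuple for any generic $e$. At the last index this gives
$$\prod_sI_s(e)\text{ contains no blocking tuple when }e\text{ is generic.}\tag{4}$$
The same statement at the index preceding $t$, or the covering condition if $t$ is the first index, gives
$$O_t(e)\subseteq I_t(e)\quad\text{for every probe }e,\tag{5}$$
because $O_t(e')=O_t(e)$ whenever $e'\sim_te$.

Now fix $t$, and fix $a\in A^m$ whose restriction to $S_t$ is an address. Define a plan $P_{t,a}$ as follows. To a line of direction $i$ it assigns $I_t(e)$, where $e$ is a probe of kind $i$ that takes its $A$-parts from $a$, and its $B$-parts on $S_t\setminus\{i\}$ from the line. The other $B$-parts do not affect $I_t(e)$.

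By (5), any line missed by the rules of $F'$ at this address has its signature in the set that the plan assigns to it. Thus, if $\gamma$ is the gadget at the address,
$$F'\text{ has at least }\operatorname{cost}(P_{t,a},\gamma)\text{ rules of pattern }S_t\text{ at this address.}\tag{6}$$

*Step 2: the number of plans.* Let the $t$th digits of $a$ on $S_t$ vary over all zero-sum vectors $d$, keeping the rest of $a$ fixed. Write $a[d]$ for the result. We claim that the function $d\mapsto P_{t,a[d]}$ is determined by $\beta_t$ bits.

To evaluate (3) for a kind $i\in S_t$, it suffices to know $I_s(e')$ for $s<t$ and $O_s(e')$ for $s>t$, at the probes $e'$ whose first $t$ digits come from $a[d]$. Each such set depends on $d$ only through the attributes in $(S_s\cap S_t)\setminus\{i\}$. This is immediate for $O_s$. It holds for $I_s$ because, outside $S_s$, that set depends only on the first $s<t$ digits. There are at most $r-2$ such attributes.

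For each pair $(i,s)$, these sets therefore fit in a table indexed by at most $r-2$ entries of $d$, the digits of $e'$ after the $t$th, and the $B$-parts of $e'$. Each entry takes $|\Omega|$ bits. There are at most $rK$ tables, so together they take at most $h_tq_t^{r-2}=\beta_t$ bits.

Genericity depends only on the last digits, and blocking depends only on the LABEL COVER instance. The procedure that recovers the plans from the tables thus uses no further information about $a$, $F'$, or the gadgets. All the functions $d\mapsto P_{t,a[d]}$ belong to a family of at most $2^{\beta_t}$ functions that is fixed before the gadgets are drawn.

Apply (2) and Lemma 5 to every member $d\mapsto P_d$ of these families. Except with probability $\sum_t2^{\beta_t}e^{-2\beta_t}<1/3$, all of them satisfy
$$\mathbb E_d\operatorname{cost}(P_d,\gamma_t(d))\ge\frac ND\big((1-3\varepsilon)\ln m\cdot\mathbb E_d\,\bar c(P_d)-2\big)-\xi.\tag{7}$$
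This event does not depend on $F'$. Assume that it holds.

*Step 3: the size of the cover.* Choose $t$ uniformly, and then choose $a\in A^m$ uniformly subject to being an address on $S_t$. For each $i\in S_t$, deleting $a_i$ leaves a uniform element of $A^{m-1}$. Hence, with $e$ a uniform probe of kind $i$,
$$\mathbb E_{t,a}\,\bar c(P_{t,a})=\frac1{rK}\sum_{i=1}^m\mathbb E_e\sum_{t:\,i\in S_t}c(I_t(e))\ge(1-\varepsilon)(1-7\varepsilon)\frac\varepsilon2 .$$
The inequality uses (4), Lemma 3, the probability of genericity, and $mk=rK$. Combining it with (6) and (7) gives
$$\frac{|F'|}{K|A|^{r-1}}\ge\frac ND\Big((1-11\varepsilon)\frac\varepsilon2\ln m-3\Big).$$
For large $m$ this implies $|F'|\ge(1-12\varepsilon)\Gamma\ln m$. ∎

**Theorem 2** *For every $\zeta>0$ there is an $m_0$ such that the following holds for each fixed $m\ge m_0$. Unless NP ⊆ BPP, no polynomial time algorithm approximates MIN RC on $m$ attributes within $(1-\zeta)k\ln m$. This holds even for conflict-free instances with at most one don't care in each example.*

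Proof. Choose $\varepsilon\le\zeta/15$ and apply Lemma 6. The ratio between its two bounds is
$$\frac{1-12\varepsilon}{1+3\varepsilon}\,k\ln m>(1-15\varepsilon)k\ln m.$$
An algorithm with the stated ratio would therefore distinguish LABEL COVER instances of value 1 from those of value at most $\delta$, with bounded error. ∎

#### 3.2.4 Discussion of the Threshold

On a conflict-free instance, a unanimous generalization algorithm classifies all examples correctly exactly when the selected rules form a cover. Theorems 1 and 2 therefore give the threshold of MIN RS on conflict-free instances, for every unanimous generalization algorithm. The lower bound then holds for unrestricted instances as well.

The threshold also does not depend on the rules being supplied in advance.

**Corollary 1** *Given the attribute value sets and a training set with classes 0 and 1, consider the problem of finding the fewest rules that match no example of class 0 and together match every example of class 1, when such rules exist. The bounds of Theorems 1 and 2 hold for this problem, under the same conditions on $m$ and the same complexity assumption.*

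Proof. For fixed $m$, all rules that avoid class 0 can be listed in polynomial time, so Theorem 1 applies.

For the lower bound, take $(T,F)$ from Lemma 6 and give every attribute a new value $\bot$. Add, as an example of class 0, every fully specified vector that no rule of $F$ matches. There are polynomially many such vectors, and every rule of $F$ avoids them.

Conversely, let $f$ be any rule that avoids them. Replace each $*$ of $f$ by $\bot$. The resulting vector is matched by $f$, so it must be matched by some $g\in F$. Since $g$ does not use $\bot$, every condition of $g$ is a condition of $f$. Thus $g$ matches every example that $f$ matches, and the two problems have the same optimum. ∎

## 4 Conclusion

Unless NP ⊆ BPP, the approximation threshold for covering a training set by rules over a fixed number $m$ of nominal attributes is $(1+o(1))\,2^m\ln m/\sqrt{2\pi m}$. Fully specified examples admit ratio $O(2^m/\sqrt m)$. One don't care per example is enough to reach the full threshold, and further don't cares do not change its leading term.

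The lower bound uses a randomized reduction whose degree depends on $m$, and attributes whose numbers of values grow with the instance. The algorithm addresses covering, and gives no guarantee for MIN RS when conflicts between rules must be resolved.
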